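# Improving Multivariate Local Linear Regression Uniformly in the Dimension under Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper measures the curse of dimensionality in twice differentiable regression at finite sample sizes. The $d$ covariates follow an arbitrary log-concave law with mean zero and identity covariance, and the errors are standard normal. The regression function has a 1-Lipschitz gradient and obeys mild bounds at the origin. For every $n\ge2^d$, the minimax integrated squared error is shown to be $d^{-1}n^{-4/(d+4)}$ up to absolute constants. It is attained, without knowledge of the design, by truncated piecewise polynomial fits of degree proportional to $d$. For $d^8\le n<2^d$, the minimax risk lies between absolute multiples of $d/\log^2n$ and $d\log^6d/\log^2n$; this upper bound uses the design law. A fixed accuracy therefore requires $\exp(d^{1/2+o(1)})$ observations. Parallel results hold for Lipschitz functions. The main tool is a dimension-free Jackson inequality for all log-concave laws with bounded support.

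*AMS subject classification:* 62G08; 62C20; 41A10; 52A23

**Keywords.** Curse of dimensionality, Jackson inequality, local polynomial regression, log-concave design, minimax risk, variance reduction.

## 1 Introduction

Consider independent observations from the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\mathbb R^d$ has law $\mu$ and density $f$, and the errors have variance one. Take the local linear estimator with a product kernel built from a symmetric density $K$, and with bandwidths $h_1,\dots,h_d$. Under the regularity conditions of Ruppert and Wand (1994), its asymptotic mean squared error at an interior point is

$$\frac14\Big(\int s^2K\Big)^2\Big\{\sum_{j=1}^dh_j^2\,\partial_j^2m(x)\Big\}^2+\frac{(\int K^2)^d}{nf(x)\prod_jh_j}.\tag{1.2}$$

The resulting rate $n^{-4/(d+4)}$ is optimal for fixed $d$ (Stone, 1982). To offset its deterioration with $d$, Cheng and Peng (2006) interpolated local linear estimates over the cells of a grid, using polynomials that are quadratic in each coordinate. This leaves the first term of (1.2) intact and divides the second by a factor exponential in $d$. Related univariate constructions appear in Choi and Hall (1998) and Cheng, Peng and Wu (2007).

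Their result raises the question of how much of the curse belongs to local linear fitting, and how much to the problem itself. Formula (1.2) cannot settle this. It holds for fixed $d$ as $n\to\infty$, and for a design on a cube it applies to most points only when the bandwidths are of order $1/d$ or less. An answer needs bounds whose constants depend on neither $n$ nor $d$.

We give such bounds for all standardized log-concave designs. These include the normal law, products of exponential laws, and the uniform law on any convex body after an affine change of variables. Let $\mathcal R_n$ be the minimax integrated squared error over functions with 1-Lipschitz gradient. Under conditions (A1)–(A3) below, and with absolute constants,

$$\mathcal R_n\asymp\frac{n^{-4/(d+4)}}d\quad(n\ge2^d),\qquad\quad\frac d{\log^2n}\lesssim\mathcal R_n\lesssim\frac{d\log^6d}{\log^2n}\quad(d^8\le n<2^d).\tag{1.3}$$

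By comparison, (1.2) can be no smaller than order $d^2n^{-4/(d+4)}$ in the worst case. The second part of (1.3), whose upper bound uses knowledge of $\mu$, shows that the sample size needed for a fixed accuracy is subexponential in $d$.

The interpolants of Cheng and Peng have total degree $2d$, although only two derivatives are assumed. We show that a degree of this order is the right one. On a convex cell of diameter $D$, polynomials of degree $k$ approximate $m$ in $L_2$ with an error proportional to $(D/k)^2$, whatever the dimension, the shape of the cell and the log-concave weight. Raising the degree from $1$ to $2d$ thus divides the bias bound by $d^2$. It costs at most $8^d$ parameters per cell, and widening the cells by a constant factor pays for these.

The closest earlier work is Bizeul and Klartag (2025). They studied Lipschitz regression under log-concave designs with subexponential $n$, and proved entropy lower bounds. They obtained matching risk bounds, over a range of $n$, for designs whose rate of polynomial approximation is that of the normal law. In that setting their bounds are sharper than ours by logarithmic factors. Our results need no such assumption on the design, include exponential and larger sample sizes, and cover second order smoothness. Dependence on $d$ has also been studied for periodic Sobolev spaces (Kühn, Mayer and Ullrich, 2016), kernel classes on spheres (Lu et al., 2024) and asymptotic pointwise risk (Young, 2026).

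Section 2 describes two estimators and bounds their risks. Section 3 chooses the tuning parameters and states the minimax theorem. Section 4 makes comparisons with low degree fits, and Section 5 contains the proofs.

## 2 Methodology

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. The space $\mathcal P_k$ of polynomials of total degree at most $k$ has dimension $p_k=\binom{d+k}k$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The conditions are as follows.

**(A1)** The law $\mu$ has a log-concave density $f$, mean zero and identity covariance.

**(A2)** The errors are i.i.d. $N(0,1)$ and independent of the covariates.

**(A3)** For $r=1$ or $r=2$, $m$ belongs to $\mathcal F_r$, where

$$\mathcal F_1=\{m:\ m\text{ is 1-Lipschitz},\ |m(0)|\le d\},$$
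$$\mathcal F_2=\{m:\ \nabla m\text{ is 1-Lipschitz},\ |m(0)|\le d,\ |\nabla m(0)|\le\sqrt d\}.$$

Members of $\mathcal F_r$ satisfy $|m(x)|\le B(x):=2d+|x|^2$, and $|\nabla^rm|^2\le d^{r-1}$ almost everywhere. The minimax risk is

$$\mathcal R_n=\inf_{\widehat m}\sup_{m\in\mathcal F_r}\mathrm E\|\widehat m-m\|_\mu^2,$$

where $\widehat m$ may depend on $\mu$.

We use three published facts about $X\sim\mu$ under (A1).

**(F1)** There is an absolute $C_0\ge1$ such that, with $\rho=C_0\sqrt d$, $\mathrm P(|X|\ge t\rho)\le e^{-t\sqrt d}$ for all $t\ge1$ (Paouris, 2006).

**(F2)** There is an absolute $C_1\ge1$ such that $\sup f\le C_1^d$. This is the slicing theorem of Klartag and Lehec (2025a), which builds on Guan (2024), in its equivalent form for log-concave densities (Ball, 1988).

**(F3)** Let $d\ge2$, let $X$ be bounded, and let $Z\sim N(0,I)$ be independent of $X$. Then

$$\mathrm P\big\{\|\mathrm{Cov}(X\mid\sqrt tX+Z)\|_{op}\ge2\big\}\le e^{-c/t},\qquad0<t\le c/\log^2d.$$

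This is a covariance bound for the stochastic localization of Eldan (2013); see Klartag and Lehec (2022, 2025b) and Klartag (2023).

### 2.1 Method I – Local Fits of High Degree

The first method rests on the following inequality, for which (A1)–(A3) are not assumed.

**Theorem 1.** *Let $\nu$ be a probability measure on $\mathbb R^d$ with a log-concave density and support of diameter $D<\infty$. Let $k\ge r\ge1$ be integers, and let $u\in C^{r-1}(\mathbb R^d)$ have locally Lipschitz derivatives of order $r-1$. Then*

$$\inf_{p\in\mathcal P_k}\|u-p\|_\nu\le30\Big(\frac{5\sqrt r\,D}k\Big)^r\|\nabla^ru\|_\nu.\tag{2.1}$$

Approximation by constants on convex sets goes back to Payne and Weinberger (1960). Verfürth (1999) and Dekel and Leviatan (2004) treated degree $r-1$. The point of (2.1) is that the univariate rate $k^{-r}$ holds with no dependence on $d$ or $\nu$.

Fix a bandwidth $h\in(0,1]$, and let $J$ be the largest integer with $32^Jh\le1$. Put

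$$S_0=\{|x|\le4\rho\},\qquad S_j=\{2^{j+1}\rho<|x|\le2^{j+2}\rho\},\quad1\le j\le J.$$

Divide $S_j$ into cells by a cubic grid of side $64^jh$. The outer shells serve only to handle the tails of $\mu$. On each cell fit a member of $\mathcal P_{2d}$ by least squares, taking the solution with the smallest coefficient norm. Truncate the fit at $x$ to $[-B(x),B(x)]$, and set it to zero outside the cells. Call the result $\widetilde m_h$.

For smaller samples we use the same construction with the single cell $S_0$ and degree $k$. Call this estimator $\widetilde m^{(k)}$. Neither estimator uses $f$.

**Theorem 2.** *Under (A1)–(A3) there is an absolute constant $A$ such that, for all $n,d\ge1$, $0<h\le1$ and $r\le k\le2d$,*

$$\mathrm E\|\widetilde m_h-m\|_\mu^2\le\frac{Ch^{2r}}d+\frac{(A/h)^d}n,\tag{2.2}$$

$$\mathrm E\|\widetilde m^{(k)}-m\|_\mu^2\le\frac{Cd^{2r-1}}{k^{2r}}+\frac{Cd^2p_k}n.\tag{2.3}$$

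### 2.2 Method II – Fits in Gaussian Coordinates

When $k$ is much smaller than $d$, the first term of (2.3) can be improved by using $\mu$. We construct a map $T$ that carries $N(0,I)$ to a close approximation of $\mu$. We then discretize the Hermite coefficients of degree at most $k$ of $m\circ T$ and, when $r=2$, of $(\nabla m)\circ T$. This gives a finite set $\mathcal N_k\subset\mathcal F_r$, specified in Section 5. Let $\bar m^{(k)}$ minimize the residual sum of squares over $\{v1_{S_0}:v\in\mathcal N_k\}$.

**Theorem 3.** *Assume (A1)–(A3), $d\ge2$ and $1\le k\le d$. There is a set $\mathcal N_k\subset\mathcal F_r$, depending on $\mu$, such that*

$$\log\#\mathcal N_k\le Cp_kd\log d,\qquad\sup_{m\in\mathcal F_r}\min_{v\in\mathcal N_k}\|m-v\|_\mu^2\le Cd^{r-1}\Big(\frac{\log^2d}k\Big)^r.\tag{2.4}$$

*Moreover,*

$$\mathrm E\|\bar m^{(k)}-m\|_\mu^2\le Cd^{r-1}\Big(\frac{\log^2d}k\Big)^r+\frac{Cp_kd^3\log d}n.\tag{2.5}$$

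## 3 Bandwidth and Degree Selection

Suppose that $n\ge2^d$, and put $h=2An^{-1/(d+2r)}$. We use $\widetilde m_h$ if $h\le1$, and otherwise $\widetilde m^{(k)}$ with $k=\lfloor d/20\rfloor+2$. If $d^8\le n<2^d$, we use $\bar m^{(k)}$ with $k=\lfloor\log n/\{2\log(d+1)\}\rfloor$. These choices give the upper bounds in the main theorem.

**Theorem 4.** *Assume (A1)–(A3) and $n\ge2$.*

*(i) If $n\ge2^d$, then*

$$\frac cd\,n^{-2r/(d+2r)}\le\mathcal R_n\le\frac Cd\,n^{-2r/(d+2r)}.$$

*The upper bound is attained by Method I, which does not depend on $\mu$.*

*(ii) If $d^8\le n<2^d$, then*

$$\frac{c\,d^{r-1}}{(\log n)^r}\le\mathcal R_n\le\frac{C\,d^{r-1}(\log d)^{3r}}{(\log n)^r}.$$

*The upper bound is attained by Method II, which depends on $\mu$.*

Fix $\epsilon\in(0,1]$, and let $n(\epsilon)$ be the least $n$ with $\mathcal R_n\le\epsilon^2$. Since $\mathcal R_n$ is nonincreasing in $n$, part (ii) with $r=2$ gives

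$$\frac{c\sqrt d}\epsilon\le\log n(\epsilon)\le\frac{C\sqrt d\,\log^3d}\epsilon\tag{3.1}$$

for all $d\ge d_0(\epsilon)$ and every design satisfying (A1). For $r=1$ it shows that $\exp(C\epsilon^{-2}\log^3d)$ observations suffice when $d\ge d_0(\epsilon)$.

A subexponential sample also suffices without knowledge of $\mu$. For $r=2$ and $d\ge d_0(\epsilon)$, take $k=\lceil Cd^{3/4}\epsilon^{-1/2}\rceil$ in (2.3). The risk is then at most $\epsilon^2$ once $\log n\ge Cd^{3/4}\epsilon^{-1/2}\log d$. We do not know whether (3.1) can be attained without knowing $\mu$, nor the exact power of $\log d$ in part (ii).

## 4 Comparisons

### 4.1 Relative Efficiencies

Take $m(x)=|x|^2/2\in\mathcal F_2$ in (1.2), and put $\bar h=(\int s^2K)^{1/2}(\prod_jh_j)^{1/d}$. Every density $K$ satisfies $(\int s^2K)^{1/2}\int K^2\ge c$. By (F2) and the arithmetic–geometric mean inequality, (1.2) is at least

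$$\frac{d^2\bar h^4}4+\frac{(c/\bar h)^d}n\ge c\,d^2n^{-4/(d+4)}.$$

For the usual kernels, the relative efficiencies in Section 4.1 of Cheng and Peng (2006) never exceed $(16/5)^4$. The asymptotic errors of their estimators, like that of the local linear estimator, therefore exceed the minimax risk by a factor of at least $cd^3$ at this $m$.

For piecewise polynomials, the need for a high degree can be shown in finite samples.

**Theorem 5.** *Assume (A1)–(A3) and $1\le k\le d$. Partition $\mathbb R^d$ into at most $N$ measurable cells, which may depend on $\mu$ and the covariates but not on the responses. If $\widehat m$ coincides on each cell with a member of $\mathcal P_k$, then*

$$\sup_{m\in\mathcal F_r}\mathrm E\|\widehat m-m\|_\mu^2\ge\frac{c\,d^{r-1}N^{-2r/d}}{\{k\log(4ed/k)\}^r}.$$

Suppose that $N\le n$ and $2^d\le n\le e^{d^2}$. The bound is then at least $c[d/\{k\log(4ed/k)\}]^r\,\mathcal R_n$, so no degree $k=o(d)$ attains the minimax order. For $r=2$, a piecewise linear estimator needs at least $\{cd/\log^2(4ed)\}^{d/4}$ cells merely to have risk at most one. This should be compared with (3.1).

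### 4.2 Implementation

Method I consists of ordinary least squares fits, with at most $8^d$ coefficients per cell. For $n\ge2^d$ it takes a number of arithmetic operations polynomial in $n$. Method II searches a very large set and serves only to locate the minimax risk. The absolute constants have not been optimized, and no claim is made about numerical performance in small samples.

### 4.3 Boundary Regions

No separate boundary analysis is needed. The restriction of $\mu$ to a cube is log-concave however the boundary of the support cuts that cube. Theorem 1 therefore applies with the same constant to interior cells, thin slivers and corners.

## 5 Proofs

We begin with notation for Theorem 1. Let $\gamma_t$ be the $N(0,tI)$ density, and let $X\sim\nu$ and $Z\sim N(0,I)$ be independent. For an entire function $\phi$ put

$$|\phi|_{x,t}^2=\sum_\alpha\frac{t^{|\alpha|}}{\alpha!}\{\partial^\alpha\phi(x)\}^2,\qquad\|\phi\|_{(t)}^2=\int|\phi|_{x,t}^2\,d\nu(x).$$

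For tensor valued $\phi$, sum over the components. Both quantities increase with $t$.

Let $\mathcal A_t$ be the space of functions $\psi*\gamma_t$ with $\psi$ of polynomial growth. Such functions are entire. With $H_\alpha$ the Hermite polynomials, $\partial^\alpha(\psi*\gamma_t)(x)=t^{-|\alpha|/2}\mathrm E\{\psi(x+\sqrt tZ)H_\alpha(Z)\}$. Parseval's identity thus gives

$$|\psi*\gamma_t|_{x,t}^2=\mathrm E\,\psi(x+\sqrt tZ)^2.\tag{5.1}$$

Let $g$ be bounded with $\|g\|_\nu=1$. Define

$$g_t(y)=\mathrm E\{g(X)\mid X+\sqrt tZ=y\},\qquad\mathcal E(t)=\mathrm E\,g_t(X+\sqrt tZ)^2\le1.$$

If $\phi=\psi*\gamma_t$, then $\int g\phi\,d\nu=\mathrm E(g_t\psi)(X+\sqrt tZ)$. By (5.1),

$$\Big|\int g\phi\,d\nu\Big|\le\mathcal E(t)^{1/2}\|\phi\|_{(t)},\qquad\phi\in\mathcal A_t.\tag{5.2}$$

**Lemma 1.** *Suppose that $g$ is orthogonal to $\mathcal P_k$ in $L_2(\nu)$, and $k\ge r$. Put $t_1=e(r+1)D^2/(k+1)^2$. Then $\mathcal E(t)\le(t_1/t)^{r+1}$ for all $t>0$.*

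**Proof.** We first show that $\log\mathcal E$ is convex. This fact is due to Klartag and Putterman (2023), and we include the short calculation.

The density $f_t=\nu*\gamma_t$ is log-concave, so $H=-\nabla^2\log f_t$ is nonnegative definite. Put $\Box=\frac12\Delta+\nabla\log f_t\cdot\nabla$. The heat equation gives $\partial_tg_t=\Box g_t$, and

$$\frac d{dt}\int w_tf_t=\int(\partial_tw_t-\Box w_t)f_t.$$

Apply this to $w_t=g_t^2$ and to $w_t=|\nabla g_t|^2$. We obtain

$$\mathcal E'=-\int|\nabla g_t|^2f_t,\qquad\mathcal E''=\int\big(|\nabla^2g_t|^2+2\nabla g_t^TH\nabla g_t\big)f_t.$$

The integrations by parts are valid because $\nu$ has bounded support. Indeed, locally uniformly in $t>0$, all spatial derivatives of $g_t$ are bounded and those of $\log f_t$ grow at most linearly.

With $L=\Delta+\nabla\log f_t\cdot\nabla$, Bochner's formula reads

$$\int(Lg_t)^2f_t=\int\big(|\nabla^2g_t|^2+\nabla g_t^TH\nabla g_t\big)f_t\le\mathcal E''.$$

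Since $\mathcal E'=\int g_t(Lg_t)f_t$, the Cauchy–Schwarz inequality gives $(\mathcal E')^2\le\mathcal E\mathcal E''$. Also $\mathcal E>0$, because Gaussian convolution is injective. Hence $\log\mathcal E$ is convex.

Next we bound $\mathcal E(t)$ for large $t$. Put $\kappa=k+1$ and $\phi=g_t*\gamma_t$. Then $\int g\phi\,d\nu=\|\phi\|_{(t)}^2=\mathcal E(t)$. Choose $x_0$ in the support with $|\phi|_{x_0,t}^2\le\mathcal E(t)$, and let $p$ be the Taylor polynomial of $\phi$ of degree $k$ at $x_0$. For $z$ in the support, the Cauchy–Schwarz inequality and the multinomial theorem give

$$|\phi(z)-p(z)|^2\le|\phi|_{x_0,t}^2\sum_{|\alpha|\ge\kappa}\frac{(z-x_0)^{2\alpha}}{t^{|\alpha|}\alpha!}\le\mathcal E(t)\sum_{l\ge\kappa}\frac{(D^2/t)^l}{l!}.$$

By orthogonality, $\mathcal E(t)=\int g(\phi-p)\,d\nu\le\|\phi-p\|_\nu$. Therefore

$$\mathcal E(t)\le\sum_{l\ge\kappa}\frac{(D^2/t)^l}{l!}\le\Big(\frac{eD^2}{\kappa t}\Big)^\kappa,\qquad t\ge D^2/\kappa.$$

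Set $t_*=e^2D^2/\kappa$. Then $\mathcal E(t)\le e^{-\kappa}(t_*/t)^\kappa$ for $t\ge t_*$. Log-convexity and $\mathcal E\le1$ give $\mathcal E(t)\le e^{-\kappa t/t_*}$ for $t\le t_*$. Now use $e^{-v}\le\{a/(ev)\}^a$ with $a=r+1\le\kappa$. In both ranges it yields $\mathcal E(t)\le\{at_*/(e\kappa t)\}^a=(t_1/t)^{r+1}$. ∎

The next lemma averages polynomial fits centred at nearby points. It is a population analogue of the constructions of Choi and Hall (1998) and Cheng and Peng (2006). Put $U=\|\nabla^ru\|_\nu$, and let $T_x$ be the Taylor polynomial of $u$ of degree $r-1$ at $x$.

**Lemma 2.** *For each $s>0$ there is a function $\phi_s$, belonging to $\mathcal A_t$ for every $t<s$, such that*

$$\|u-\phi_s\|_\nu\le s^{r/2}U,\qquad\Big\{\int|\phi_s-T_x|_{x,s/2}^2\,d\nu(x)\Big\}^{1/2}\le4s^{r/2}U.$$

**Proof.** Let $\nu_y$ be the law of $X$ given $X+\sqrt sZ=y$. Its density is a log-concave function times $\gamma_s(y-\cdot)$. By Brascamp and Lieb (1976), $\mathrm{Var}_{\nu_y}(v)\le s\int|\nabla v|^2d\nu_y$ for locally Lipschitz $v$.

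As in Verfürth (1999), define $q_y\in\mathcal P_{r-1}$ by the triangular system

$$\int\partial^\alpha(u-q_y)\,d\nu_y=0,\qquad|\alpha|<r.$$

Its coefficients are bounded in $y$. Applying the variance inequality repeatedly and then averaging over $y$ gives

$$\iint|\nabla^j(q_y-u)(x)|^2\gamma_s(y-x)\,dy\,d\nu(x)\le s^{r-j}U^2,\qquad0\le j<r.\tag{5.3}$$

Put $\phi_s(z)=\int q_y(z)\gamma_s(y-z)\,dy$. The first bound follows from (5.3) with $j=0$ and Jensen's inequality.

The function $\phi_s$ is a finite sum of terms $z^\alpha(b*\gamma_s)(z)$ with $b$ bounded. We have $b*\gamma_s=(b*\gamma_{s-t})*\gamma_t$ and

$$z_i(\psi*\gamma_t)=(y_i\psi-t\partial_i\psi)*\gamma_t.$$

It follows that $\phi_s\in\mathcal A_t$ for $t<s$.

Fix $x$. In the inner product associated with $|\cdot|_{x,s}$, multiplication by $z_i-x_i$ has adjoint $s\partial_i$. If $P$ is homogeneous of degree $l+1$ in $z-x$, Euler's identity gives $\sum_i|s\partial_iP|_{x,s}^2=s(l+1)|P|_{x,s}^2$. By duality, a vector valued $V$ that is homogeneous of degree $l$ satisfies

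$$|(z-x)\cdot V|_{x,s}^2\le s(l+1)|V|_{x,s}^2.$$

Iterating, for $V$ homogeneous of degree $l$ with values in tensors of order $j$,

$$|(z-x)^{\otimes j}\cdot V|_{x,s/2}^2\le2^{-(l+j)}\frac{(l+j)!}{l!}s^j|V|_{x,s}^2\le j!\,s^j|V|_{x,s}^2.\tag{5.4}$$

Different degrees are orthogonal, so the final bound holds for all entire $V$.

Now put $b_j(y)=\nabla^j(q_y-u)(x)$. Expanding $q_y-T_x$ about $x$ gives

$$\phi_s(z)-T_x(z)=\sum_{j<r}\frac1{j!}(z-x)^{\otimes j}\cdot(b_j*\gamma_s)(z).$$

By (5.1) and (5.4),

$$|\phi_s-T_x|_{x,s/2}\le\sum_{j<r}\frac{s^{j/2}}{\sqrt{j!}}\Big\{\int|b_j(y)|^2\gamma_s(y-x)\,dy\Big\}^{1/2}.$$

Take $L_2(\nu)$ norms in $x$, and use (5.3) and $\sum_j(j!)^{-1/2}<4$. ∎

**Proof of Theorem 1.** Let $p$ be the projection of $u$ on $\mathcal P_k$. We may assume $\|u-p\|_\nu>0$. Take $g=(u-p)/\|u-p\|_\nu$ on the support, so that $\|u-p\|_\nu=\int gu\,d\nu$.

Lemma 2 gives $\|\phi_s-\phi_{2s}\|_{(s/2)}\le8(2s)^{r/2}U$. It also gives $\|\phi_s\|_{(s/2)}=O(s^{r/2})$ as $s\to\infty$. Hence $\int g\phi_s\,d\nu\to0$ by (5.2) and Lemma 1.

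Put $s_j=2^{j+1}t_1$. Telescoping, and using (5.2) and Lemma 1 again,

$$\begin{aligned}\int gu\,d\nu&\le\|u-\phi_{s_0}\|_\nu+\sum_{j\ge0}\mathcal E(s_j/2)^{1/2}\|\phi_{s_j}-\phi_{s_{j+1}}\|_{(s_j/2)}\\&\le(4t_1)^{r/2}U\Big(1+8\sum_{j\ge0}2^{-j/2}\Big).\end{aligned}$$

The last bracket is less than $30$, and $4t_1\le25rD^2/k^2$. ∎

**Proof of Theorem 2.** Consider either estimator, with degree $k$. Let $\mathcal V$ be the space of functions that are polynomials of degree at most $k$ on each cell $Q$ and vanish elsewhere. Put $B_Q=\sup_QB\ge2$. We first show that

$$\mathrm E\|\widetilde m-m\|_\mu^2\le8\inf_{v\in\mathcal V}\|m-v\|_\mu^2+\frac{12p_k}n\sum_QB_Q^2.\tag{5.5}$$

The argument is a leave-one-out calculation of the kind used by Mourtada, Vaškevičius and Zhivotovskiy (2021).

Take $n+1$ observations, with fitted values $\widehat y_i$ and leverages $l_i$. The leverages in a cell sum to at most $p_k$, and those outside the cells are zero. Let $\widehat y_{-i}$ be the untruncated prediction at $X_i$ from the other observations. If $l_i\le1/2$, the identity $\widehat y_i=(1-l_i)\widehat y_{-i}+l_iY_i$ gives

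$$\{\widehat y_{-i}-m(X_i)\}^2\le8\{\widehat y_i-m(X_i)\}^2+8l_i^2\varepsilon_i^2,$$

and truncation cannot increase the left side. A cell $Q$ has at most $2p_k$ indices with $l_i>1/2$. For each of these the truncated squared error is at most $4B_Q^2$. Finally,

$$\mathrm E\sum_i\{\widehat y_i-m(X_i)\}^2\le(n+1)\inf_{v\in\mathcal V}\|m-v\|_\mu^2+\mathrm E\sum_il_i.$$

Summing over $i$ and using exchangeability proves (5.5).

Let $Q'$ be a convex set of diameter $D$ with $\mu(Q')>0$. Theorem 1, applied to $\mu(\cdot\mid Q')$, gives

$$\inf_{p\in\mathcal P_k}\int_{Q'}(m-p)^2d\mu\le C(D/k)^{2r}d^{r-1}\mu(Q').\tag{5.6}$$

Also, (F1) and the Cauchy–Schwarz inequality give

$$\int_{|x|>t\rho}B^2d\mu\le Cd^2e^{-t\sqrt d/2}\le Cd^{-1}e^{-t/4},\qquad t\ge1.\tag{5.7}$$

Taking $Q'=S_0$ and $t=4$ proves (2.3), because $B\le Cd$ on $S_0$ and $k\le2d$.

For (2.2), the cubes of the $j$th grid have diameter $64^jh\sqrt d\le2^j\rho$. Those meeting $S_j$ lie in the ball of radius $5\cdot2^j\rho$, whose volume is at most $(C2^j)^d$. There are therefore at most $(C32^{-j}/h)^d$ of them. For $j\ge1$ they also lie in $\{|x|\ge2^j\rho\}$, so their total mass is at most $e^{-2^j}$.

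Apply (5.6) to each whole cube with $k=2d$, and apply (5.7) with $t=2^{J+2}>h^{-1/5}$. The infimum in (5.5) is at most

$$\frac{Ch^{2r}}d\Big(1+\sum_{j\ge1}64^{2rj}e^{-2^j}\Big)+\frac Cd\exp(-h^{-1/5}/4)\le\frac{Ch^{2r}}d.$$

On $S_j$ we have $B^2\le Cd^216^j$, and $p_{2d}\le8^d$. The second term of (5.5) is thus at most

$$\frac{C8^dd^2}n\sum_{j\ge0}16^j\Big(\frac{C32^{-j}}h\Big)^d\le\frac{(A/h)^d}n.\qquad∎$$

**Proof of Theorem 3.** We use the heat flow transport of Kim and Milman (2012). The idea of controlling the derivative of a transport map on average, through bounds such as (F3), comes from Mikulincer and Shenfeld (2024).

*The map.* Condition $\mu$ on a large ball and standardize again. This gives a bounded vector $\widetilde X$ satisfying (A1), which can be coupled to $X$ as closely in $L_4$ as we wish. Put $X'=\widetilde X+Z/\tau_1$ with $\tau_1\ge1$, and let $\mu'$ be its law. Members of $\mathcal F_r$ satisfy $|\nabla m(x)|\le\sqrt d+|x|$. We may therefore take the ball and $\tau_1$ so large that $\mathrm E|X'|^4\le Cd^2$ and

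$$\|m-v\|_\mu\le\|m-v\|_{\mu'}+d^{-1/2}\quad\text{for all }m,v\in\mathcal F_r.\tag{5.8}$$

For $\tau\ge0$, let $b_\tau(z)$ and $\Sigma_\tau(z)$ be the conditional mean and covariance of $\widetilde X$ given $\tau\widetilde X+Z=z$. Then $\nabla b_\tau=\tau\Sigma_\tau$, and $\|\Sigma_\tau\|_{op}\le\tau^{-2}$ by the Brascamp–Lieb inequality. On $[0,\tau_1]$ the field $b_\tau$ is smooth, bounded and uniformly Lipschitz in $z$. Let $\Phi_\tau$ be its flow, started from the identity.

The law of $\tau\widetilde X+Z$ solves the continuity equation with velocity $b_\tau$. By uniqueness, it is the law of $\Phi_\tau(Z)$. Thus $T=\Phi_{\tau_1}/\tau_1$ is a Lipschitz diffeomorphism carrying $N(0,I)$ to $\mu'$.

Write $a_t=\|\Sigma_{\sqrt t}(\Phi_{\sqrt t}(Z))\|_{op}$, so that $a_t\le1/t$. Let $t_0=c/\log^2d\le1$ be as in (F3), and put

$$W=\int_0^{t_0}1\{a_t\ge2\}\,\frac{dt}t.$$

Gronwall's inequality gives

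$$\|\nabla T(Z)\|_{op}^2\le\tau_1^{-2}\exp\Big(\int_0^{\tau_1^2}a_t\,dt\Big)\le t_0^{-1}e^{2t_0}e^W.$$

Differentiating $\exp(2\int_t^{t_0}1\{a_s\ge2\}\,ds/s)$ in $t$ shows that

$$(e^W-1)^2\le e^{2W}-1\le\int_0^{t_0}\frac2t\Big(\frac{t_0}t\Big)^21\{a_t\ge2\}\,dt.$$

The expectation of the right side involves only the marginal laws of $a_t$. By (F3) it is at most $Ce^{-c\log^2d}\le Cd^{-2}$.

Let $\Pi$ be the projection on $\mathcal P_k$ in $L_2(\gamma_1)$. The Hermite expansion gives $\|w\|_{\gamma_1}^2\le\|\Pi w\|_{\gamma_1}^2+k^{-1}\|\nabla w\|_{\gamma_1}^2$. Apply this to $w=u\circ T$, write $e^W=1+(e^W-1)$, and use the Cauchy–Schwarz inequality. With $\omega=k^{-1}\log^2d\ge c/d$, we obtain

$$\|u\|_{\mu'}^2\le\|\Pi(u\circ T)\|_{\gamma_1}^2+C\omega\big\{\|\nabla u\|_{\mu'}^2+d^{-1}\|\nabla u\|_{L_4(\mu')}^2\big\}\tag{5.9}$$

for every locally Lipschitz $u$ whose gradient grows at most linearly.

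*The net.* For $r=1$ let $\Theta(m)=\Pi(m\circ T)$. For $r=2$ append the $d$ projections $\Pi(\partial_im\circ T)$. The set $\Theta(\mathcal F_r)$ lies in a Euclidean ball of radius $Cd$ and dimension at most $(d+1)p_k$. Choose a maximal $d^{-1/2}$-separated subset of it, and let $\mathcal N_k$ contain one preimage of each point. A volume comparison gives the first part of (2.4).

Given $m$, choose $v\in\mathcal N_k$ such that $u=m-v$ satisfies $|\Theta(u)|^2\le1/d$. If $r=1$, then $|\nabla u|\le2$, and (5.9) gives $\|u\|_{\mu'}^2\le C\omega$.

If $r=2$, apply (5.9) to each of the 2-Lipschitz functions $\partial_iu$ and sum. This gives $\|\nabla u\|_{\mu'}^2\le Cd\omega$. Since $\|\nabla u\|_{L_4(\mu')}^2\le Cd$, a second application of (5.9) gives

$$\|u\|_{\mu'}^2\le d^{-1}+C\omega(d\omega+1)\le Cd\omega^2.$$

Together with (5.8), this proves (2.4).

*The risk.* For $v\in\mathcal N_k$ put $e_v=(v-m)1_{S_0}$, so that $|e_v|\le Cd$. The selected element $\widehat v$ minimizes

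$$\Xi_v=\sum_i\{e_v(X_i)^2-2\varepsilon_ie_v(X_i)\}.$$

Choose $\eta=c/d^2$ with $\eta\le1/4$ and $\eta e_v^2\le1$. Then

$$\mathrm Ee^{-\eta\Xi_v}=\big[\mathrm E\exp\{-(\eta-2\eta^2)e_v(X)^2\}\big]^n\le\exp(-n\eta\|e_v\|_\mu^2/4).$$

By Jensen's inequality, $\mathrm E\max_v(n\|e_v\|_\mu^2/4-\Xi_v)\le\eta^{-1}\log\#\mathcal N_k$. Also $\mathrm E\,\Xi_{\widehat v}\le n\min_v\|e_v\|_\mu^2$. Hence

$$\mathrm E\|e_{\widehat v}\|_\mu^2\le4\min_v\|e_v\|_\mu^2+\frac{Cd^2\log\#\mathcal N_k}n.$$

By (5.7), the region outside $S_0$ contributes at most $C/d$. This proves (2.5). ∎

The lower bounds use a Gaussian field, modified so that it satisfies the smoothness condition everywhere. Let $G$ be the smooth centred Gaussian field on $\mathbb R^d$ with covariance $\exp(-|x-y|^2/2)$.

**Lemma 3.** *There are an absolute constant $C_2\ge1$ and a random function $F$ such that $\mathrm E\{F(x)-G(x)\}^2\le10^{-3}$ for all $x$ and, with $M=C_2\sqrt d$,*

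$$M^{-1}\ell^rF(\cdot/\ell)\in\mathcal F_r\quad\text{for all }0<\ell\le\sqrt d.$$

**Proof.** For $j\le2$ and unit vectors $e$, the process $(y,e)\mapsto\partial_e^jG(y)$ has variance at most $3$. The spectral measure of $G$ is $N(0,I)$, so the increments of this process have standard deviation at most $C(|y-y'|+|e-e'|)$. By Dudley's bound, its expected absolute supremum over $|y-x|\le2^i$ and $|e|=1$ is at most $C\sqrt{d(i+1)}$. Summing over dyadic shells shows that

$$\Gamma_x=\sup_{y,\ |e|=1,\ j\le2}\frac{|\partial_e^jG(y)|}{(1+|y-x|)^{1/2}}$$

has mean at most $C\sqrt d$. Gaussian concentration then gives

$$\mathrm P(\Gamma_x>C\sqrt d+t)\le e^{-t^2/6}.\tag{5.10}$$

Treating $|y-x|\le1$ and $|y-x|>1$ separately, we find that for all $y$,

$$|G(y)-G(x)|\le3\Gamma_x|y-x|,\qquad|\nabla G(y)-\nabla G(x)|\le3\Gamma_x|y-x|.\tag{5.11}$$

Call $x$ good if $3\Gamma_x\le M$. Put $\beta_x=\Gamma_x+\Gamma_x^2/M$. The definition of $\Gamma_x$ also gives

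$$|G(y)|\le\beta_x+\min\{M|y-x|,\ M|y-x|^2/2\}.\tag{5.12}$$

If $r=1$, let $F_0(x)=\inf_y\{G(y)+M|x-y|\}$. This function is $M$-Lipschitz. It equals $G$ at good points by (5.11), and $|F_0(x)|\le\beta_x$ by (5.12).

If $r=2$, we use a convex envelope, as in Azagra, Le Gruyer and Mudarra (2018). Put $q(x)=M|x|^2/2$. Let $G^+$ be the infimum of all majorants of $G$ of the form affine plus $q$. Let $G^-$ be the supremum of all minorants of the form affine minus $q$. By (5.12),

$$-\beta_x\le G^-(x)\le G(x)\le G^+(x)\le\beta_x.$$

Define $F_0=\mathrm{conv}(G^++q)-q$, where $\mathrm{conv}$ denotes the convex envelope. Since $G^-+q$ is convex, $G^-\le F_0\le G^+$.

The function $V=G^++q$ satisfies $V(x+z)+V(x-z)-2V(x)\le2M|z|^2$. Its convex envelope satisfies the same inequality, as is seen by shifting every point of a convex combination by $\pm z$. Thus $F_0$ is continuous, with second differences bounded in absolute value by $M|z|^2$. It follows that $\nabla F_0$ is $M$-Lipschitz.

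At a good point, (5.11) traps $G^-$ and $G^+$ between two paraboloids tangent to $G$. So $F_0$ and $G$ have the same value and gradient there.

In both cases put $F=F_0$ if the origin is good, and $F=0$ otherwise. Then $|F(0)|\le M$, and $|\nabla F(0)|\le M$ when $r=2$. This gives the stated membership in $\mathcal F_r$. Finally, by (5.10) and the Cauchy–Schwarz inequality,

$$\mathrm E\{F(x)-G(x)\}^2\le4(\mathrm E\beta_x^4)^{1/2}\{2\mathrm P(3\Gamma_0>M)\}^{1/2}\le Cd\,e^{-(C_2/3-C)^2d/12}.$$

For large $C_2$ this is at most $10^{-3}$ for all $d$. ∎

Write $G_\ell=G(\cdot/\ell)$ and $F_\ell=F(\cdot/\ell)$, and put $\delta=\ell^r/M$.

**Lemma 4.** *Let $\nu$ be a probability measure with density at most $a^{-d}$, where $0<a\le1$. The covariance operator of $G_\ell$ on $L_2(\nu)$ has trace one, and its norm $\theta$ is at most $(\sqrt{2\pi}\,\ell/a)^d$. If*

$$1\le\Lambda\le3d,\qquad\ell^2=\frac{3a^2d}{2\pi e^6\Lambda},\tag{5.13}$$

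*then $\ell\le\sqrt d$ and $\theta\le e^{-\Lambda}$.*

**Proof.** The trace is $\mathrm E\|G_\ell\|_\nu^2=1$. Schur's test gives $\theta\le\sup_x\int e^{-|x-y|^2/(2\ell^2)}d\nu(y)$, and the first bound follows. At $\ell_0=e^{-3}a/\sqrt{2\pi}$ this integral is at most $e^{-3d}$. For the second bound, apply Jensen's inequality with the exponent $\ell_0^2/\ell^2=\Lambda/(3d)\le1$. ∎

**Proof of Theorem 4.** *Upper bounds.* Suppose $n\ge2^d$. If $h=2An^{-1/(d+2r)}\le1$, the second term of (2.2) equals $2^{-d}n^{-2r/(d+2r)}$, and the bound in (i) follows.

If $h>1$, then $n^{-2r/(d+2r)}\ge c$, so it suffices to obtain risk $C/d$. For $k=\lfloor d/20\rfloor+2$ we have $p_k\le Cd^2(21e)^{d/20}\le Cd^2(1.23)^d$. The bound now follows from (2.3).

In (ii), the choice of $k$ gives $c\log n/\log d\le k\le d$ and $p_k\le(d+1)^k\le\sqrt n$. Since $n\ge d^8$, the second term of (2.5) is at most $Cd^{-1}\log d$. This is dominated by the first term, which has the stated order.

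*Lower bounds.* By (F2), Lemma 4 applies to $\mu$ with $a=1/C_1$. Fix $\ell\le\sqrt d$, and let $\theta_i\le\theta$ be the eigenvalues of the covariance operator. For any fixed $v$, Anderson's inequality and a Chernoff bound give

$$\mathrm P(\|G_\ell-v\|_\mu\le1/2)\le e^{1/(8\theta)}\prod_i(1+\theta_i/\theta)^{-1/2}\le e^{-1/(5\theta)}.$$

Here we used $\sum_i\theta_i=1$ and $\log(1+x)\ge x\log2$ on $[0,1]$.

By Lemma 3 and Markov's inequality, the event

$$\{\|F_\ell-G_\ell\|_\mu\le1/8,\ \|G_\ell\|_\mu\le2\}$$

has probability at least $1/2$. Greedy selection therefore gives at least $\frac12e^{1/(5\theta)}$ outcomes in this event whose fields $G_\ell$ are more than $1/2$ apart. The corresponding functions $\delta F_\ell$ belong to $\mathcal F_r$, are at least $\delta/4$ apart, and have norm at most $3\delta$.

Each of the resulting laws of the sample has Kullback–Leibler divergence at most $9n\delta^2/2$ from the law with $m=0$. Fano's inequality yields

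$$\mathcal R_n\ge c\delta^2\ge c\,\ell^{2r}/d\qquad\text{whenever}\qquad1/\theta\ge45(1+n\delta^2).\tag{5.14}$$

For (i), take $\ell=an^{-1/(d+2r)}/(90\sqrt{2\pi})$. Then $1/\theta\ge90\,n^{d/(d+2r)}$ and $n\delta^2\le n^{d/(d+2r)}$. So (5.14) applies and gives the lower bound.

For (ii), take $\Lambda=3\log n$ in (5.13). Then $1/\theta\ge n^3$ and $\delta^2\le d\le n$. The conditions on $n$ force $n\ge90$, so (5.14) applies. Since $\ell^2\ge cd/\log n$, the lower bound follows. ∎

**Proof of Theorem 5.** Put $\Lambda=k\log(4ed/k)$. Then $1\le\Lambda\le3d$, and

$$2p_k\le2(2ed/k)^k\le e^\Lambda.$$

Take $a=(2N)^{-1/d}/C_1$ and define $\ell$ by (5.13). Draw $m=\delta F_\ell$ independently of the covariates. Condition on the covariates, so that the partition is fixed, and let $\mathcal V$ be the corresponding space of piecewise polynomials.

The cells with $\mu(Q)\ge1/(2N)$ have total mass at least $1/2$. On such a cell the conditional density is at most $a^{-d}$. By Lemma 4, the projection of $G_\ell$ on $\mathcal P_k$ in $L_2\{\mu(\cdot\mid Q)\}$ has expected squared norm at most $p_ke^{-\Lambda}\le1/2$. Hence

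$$\mathrm E\inf_{v\in\mathcal V}\|G_\ell-v\|_\mu^2\ge1/4.$$

By Lemma 3 and the triangle inequality, the same expectation with $F_\ell$ in place of $G_\ell$ is at least $1/5$. Since $\widehat m\in\mathcal V$, its average risk under this prior is at least

$$\frac{\delta^2}5=\frac{\ell^{2r}}{5C_2^2d}\ge\frac{c\,d^{r-1}N^{-2r/d}}{\Lambda^r}.\qquad∎$$

## References

[1] Azagra, D., Le Gruyer, E. and Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, **274**.

[2] Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Math.*, **88**.

[3] Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[4] Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, **22**.

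[5] Cheng, M.-Y. and Peng, L. (2006). Simple and efficient improvements of multivariate local linear regression. *J. Multivariate Anal.*, **97**.

[6] Cheng, M.-Y., Peng, L. and Wu, J.-S. (2007). Reducing variance in univariate smoothing. *Ann. Statist.*, **35**.

[7] Choi, E. and Hall, P. (1998). On bias reduction in local linear smoothing. *Biometrika*, **85**.

[8] Dekel, S. and Leviatan, D. (2004). The Bramble–Hilbert lemma for convex domains. *SIAM J. Math. Anal.*, **35**.

[9] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, **23**.

[10] Guan, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

[11] Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, **354**.

[12] Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*

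[13] Klartag, B. and Lehec, J. (2022). Bourgain's slicing problem and KLS isoperimetry up to polylog. *Geom. Funct. Anal.*, **32**.

[14] Klartag, B. and Lehec, J. (2025a). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, **35**.

[15] Klartag, B. and Lehec, J. (2025b). Isoperimetric inequalities in high-dimensional convex sets. *Bull. Amer. Math. Soc.*, **62**.

[16] Klartag, B. and Putterman, E. (2023). Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, **32**.

[17] Kühn, T., Mayer, S. and Ullrich, T. (2016). Counting via entropy: new preasymptotics for the approximation numbers of Sobolev embeddings. *SIAM J. Numer. Anal.*, **54**.

[18] Lu, W., Ding, J., Zhang, H. and Lin, Q. (2024). On the Pinsker bound of inner product kernel regression in large dimensions. arXiv:2409.00915.

[19] Mikulincer, D. and Shenfeld, Y. (2024). The Brownian transport map. *Probab. Theory Related Fields*, **190**.

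[20] Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. *Math. Stat. Learn.*, **4**.

[21] Paouris, G. (2006). Concentration of mass on convex bodies. *Geom. Funct. Anal.*, **16**.

[22] Payne, L.E. and Weinberger, H.F. (1960). An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.*, **5**.

[23] Ruppert, D. and Wand, M.P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.*, **22**.

[24] Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**.

[25] Verfürth, R. (1999). A note on polynomial approximation in Sobolev spaces. *M2AN Math. Model. Numer. Anal.*, **33**.

[26] Young, E.H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
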